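# Weak Inversion of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recognition network inverts a generative Bayesian network if it can represent the posterior of every generative distribution. Training asks for less, since it may choose among all generative distributions that fit the data. We study how much of the evidence lower bound is then lost. For data generated by nodes with at most $q$ states, the loss can be of order $\log q$. We show that on every DAG it drops to $O(\log\log q)$ once each latent node is d-separated from the *observed* nodes by its recognition parents. This requires no edges between latent nodes. For two-layer networks without redundant nodes the condition is also necessary. If moreover each observed node has two parents, every recognition network loses $0$, $\Theta(\log\log q)$ or $\Theta(\log q)$. We also give exact criteria for two standard designs. The top-down network, which generalises mean-field, loses $0$ or $\Theta(\log\log q)$ on every DAG. The reversed network loses $0$ or $\Theta(\log q)$ on every two-layer DAG.

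## 1 Introduction

A latent variable model is often trained together with a second model that infers the latent variables from an observation. In the Helmholtz machine (Dayan et al., 1995) and the variational autoencoder (Kingma and Welling, 2013), these are two Bayesian networks on the same nodes: a generative network $G$, whose leaves are observed, and a recognition network $G'$. Webb et al. (2018) and van Oostrum, van Hintum and Ay (2022) ask when $G'$ can represent the posterior of every distribution that factorises over $G$. Their conditions are demanding. Observing a common effect makes its causes dependent, so the causes must be joined, and these edges force further ones. Van Oostrum et al. end by noting that much sparser recognition networks seem to work in practice, for reasons that are not understood.

Training, however, does not need every posterior. Suppose that $x=z_1+z_2 \bmod q$, with $z_1,z_2$ independent and uniform. An encoder that makes $z_1,z_2$ independent given $x$ loses at least $\log q$ of the evidence lower bound (ELBO). But the same data arise when $z_2$ is constant, and then nothing is lost. We therefore ask:

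> If the generative distribution may adapt to the recognition network, for which pairs $G,G'$ does the best ELBO equal the best likelihood, and how large is the difference otherwise?

We first show that a random perturbation of the generative kernels makes a deterministic encoder almost optimal (Theorem 1). We then give conditions in terms of d-separation (Theorems 2 and 3), and finally in terms of overlaps between the ancestor sets of the leaves (Theorems 4 and 5). The results separate two kinds of edges. Those that carry observations to a latent node can be worth $\Theta(\log q)$. Those that only model posterior dependence between latent nodes are worth $O(\log\log q)$, and this order is attained.

Cremer et al. (2018) observed experimentally that the decoder adapts to the encoder. Lucas et al. (2019) and Dai and Wipf (2019) give Gaussian settings in which a factorised encoder loses nothing. Shekhovtsov et al. (2022) describe the decoders for which a fixed exponential family of encoders is exact. These works restrict the kernels of a fully connected decoder, whereas here the restriction is the graph. We know of no earlier graphical criteria for this question.

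Theorem 1 combines two known ideas: the bound on partition functions by Gumbel perturbations of single variables (Hazan and Jaakkola, 2012), and the strong functional representation lemma (Li and El Gamal, 2018). For one latent node it is a variant of the one-shot source coding theorem in the latter paper. A logarithmic term is known to be necessary in that lemma. This does not imply our lower bounds, since with one latent node a stochastic encoder loses nothing. Our lower bounds use data that force certain variables to be stored at certain nodes, in the spirit of rigidity arguments for network nonlocality (Renou and Beigi, 2022). They draw on the point–line example in the theory of common information (Chernov et al., 2002) and on conditionally independent copies (Zhang and Yeung, 1998).

### 1.1 Example

Consider the generative network

$$x_1\leftarrow z_1\to x_2\leftarrow z_2\to\cdots\leftarrow z_{n-1}\to x_n .$$

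In the reversed network, $z_i$ has parents $x_i$ and $x_{i+1}$. In the mean-field network, its parents are all the leaves. For $n\ge3$, neither can represent every posterior. For $n=3$ this does no harm: we may take $z_1=x_1$ and $z_2=x_3$, and draw $x_2$ from its conditional distribution. Theorems 4 and 5 give the following worst-case losses.

| Recognition network | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| mean-field | $0$ | $0$ | $\Theta(\log\log q)$ |
| reversed | $0$ | $\Theta(\log q)$ | $\Theta(\log q)$ |

## 2 Notation

### 2.1 Graph theory

We follow van Oostrum et al. (2022) for trails, topological orderings and d-separation, written $A\perp_G B\mid C$. In particular, a trail with an endpoint in $C$ is blocked by $C$. The symbol $\subset$ allows equality.

Throughout, $G=(N,E)$ is a DAG without isolated nodes. Its set of leaves is $V$, and $L=N\setminus V$ is the set of *latent* nodes. We call $G$ *two-layer* if every latent node is a root. The set $\operatorname{an}(s)$ consists of $s$ and its ancestors. A set is *ancestral* if it contains the ancestors of its members. For a node $s$ and a non-empty $U\subset V$, put

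$$V_s=\{v\in V: s\in\operatorname{an}(v)\},\qquad \operatorname{ca}(U)=\bigcap_{v\in U}\operatorname{an}(v).$$

The set $\operatorname{ca}(U)$ of common ancestors is ancestral, and lies in $L$ if $|U|\ge2$.

Every inclusion-maximal set among the $V_s$ equals $V_i$ for some root $i$. Choose one root for each such set. We call the chosen roots *sources* and denote their set by $S$. Write $S(U)=S\cap\operatorname{ca}(U)$ and $S(v)=S(\{v\})$. By maximality,

$$\operatorname{ca}(U)=\emptyset\iff S(U)=\emptyset,\qquad S(V_i)=\{i\}\quad(i\in S).\tag{1}$$

Two sets *overlap* if they intersect and neither contains the other. Two leaves $u,v$ overlap if $S(u)$ and $S(v)$ do. This defines a graph on $V$, whose connected components are the *overlap components* (cf. Fulkerson and Gross, 1965).

### 2.2 Probability on graphs

Each node $s$ carries a variable $X_s$ with a finite state space $\mathsf X_s$. We write $\mathcal P^G$ for the set of distributions that factorise over $G$, and $P_V$ for the marginal of $P$ on the leaves. The set of all such marginals, when every node has at most $q$ states, is $\mathcal M^G_q$.

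Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $D$, with natural logarithms. Constants in $O$, $\Omega$ and $\Theta$ depend only on $G$.

## 3 Problem statement

A *recognition network* is a DAG $G'$ on $N$ in which the nodes of $V$ are roots. Let $\mathcal K^{G'}$ be the set of kernels from $\mathsf X_V$ to $\mathsf X_L$ that factorise over $G'$. The first goal is that of van Oostrum et al.

**Goal A.** Find $G'$ such that, for all state spaces, every $P\in\mathcal P^G$ has a posterior in $\mathcal K^{G'}$.

We call such a $G'$ an *exact inversion*. Fix a topological ordering of $G'$ that starts with $V$, and let $\operatorname{pr}(s)$ be the set of predecessors of $s$. By Proposition 1 and Theorem 1 of their paper, $G'$ is an exact inversion if and only if

$$s\perp_G \operatorname{pr}(s)\mid \operatorname{pa}_{G'}(s)\qquad\text{for all }s\in L.\tag{2}$$

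Now let $p$ be a data distribution on $\mathsf X_V$, and let $pK$ be the joint distribution formed from $p$ and $K\in\mathcal K^{G'}$. The expected ELBO of the pair $(P,K)$ is $-H(p)-D(pK\,\|\,P)$. If $p\in\mathcal M_q^G$, the largest expected log-likelihood is $-H(p)$. The worst-case *loss* of $G'$ is therefore

$$\Gamma_q(G,G')=\sup_{p\in\mathcal M^G_q}\ \inf_{P\in\mathcal P^G,\ K\in\mathcal K^{G'}}D(pK\,\|\,P).$$

The infimum also runs over all finite state spaces of the latent nodes. The loss is non-decreasing in $q$. Taking constant latent nodes and uniform leaves gives $\Gamma_q\le|V|\log q$.

**Goal B.** Find $G'$ such that $\Gamma_q(G,G')=0$ for all $q$, or at least such that $\Gamma_q(G,G')=o(\log q)$.

In the first case we call $G'$ *lossless*. Exact inversions are lossless. The second case will lead to the following relaxation of (2). We call $G'$ a *weak inversion* if

$$s\perp_G V\mid \operatorname{pa}_{G'}(s)\qquad\text{for all }s\in L.\tag{3}$$

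Two recognition networks receive special attention. The *reversed network* $G^*$ has all edges of $G$ reversed. The *top-down network* $G^\downarrow$ keeps the edges of $G$ between latent nodes, and has an edge from every leaf to every latent node (cf. Sønderby et al., 2016). For two-layer $G$, it is the mean-field network.

## 4 Preliminaries

The first lemma is the standard reduction of latent variables to independent roots (Evans, 2016).

**Lemma 1.** *A distribution $p$ belongs to $\mathcal M_q^G$ for some $q$ if and only if it is the law of $X_v=g_v(W_{S(v)})$, $v\in V$, for some functions $g_v$ and independent finite variables $(W_i)_{i\in S}$. Given such variables, one can take for $q$ the number of values of $W_S$.*

*Proof.* Write each $X_s$ as a function of its parents and an independent finite noise variable. Assign that noise to a source $i$ with $V_s\subset V_i$, and let $W_i$ collect the noise assigned to $i$. Then $X_v$ depends only on $W_{S(v)}$. Conversely, let each latent node $s$ store $W_{S\cap\operatorname{an}(s)}$. Every node other than a source is then a function of its parents. ∎

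**Lemma 2.** *Let $P\in\mathcal P^G$ and $D(Q\,\|\,P)\le\delta$. The following hold under $Q$.*

*(a) If $A\perp_G B\mid C$, then $I(X_A;X_B\mid X_C)\le\delta$.*

*(b) If $A,B$ are ancestral and $\xi,\eta$ are functions of $X_N$, then*
$$I(\xi;\eta\mid X_{A\cap B})\le H(\xi\mid X_A)+H(\eta\mid X_B)+\delta .$$

*(c) If $\xi$ is almost surely a function of $X_v$ for each $v\in U$, then $H(\xi\mid X_{\operatorname{ca}(U)})\le(|U|-1)\delta$.*

*Proof.* (a) We may assume that the three sets are disjoint. Their marginal under $P$ is $P_{AC}P_{B|C}$. Hence

$$\delta\ge D(Q_{ABC}\|P_{ABC})=I(X_A;X_B\mid X_C)+D(Q_{AC}\|P_{AC})+\mathbb E_Q D(Q_{B|C}\|P_{B|C}).$$

(b) Ancestral sets satisfy $A\perp_G B\mid A\cap B$. By the chain rule, the left side is at most $I(X_A;X_B\mid X_{A\cap B})+H(\xi\mid X_A)+H(\eta\mid X_B)$. Now apply (a).

(c) Use (b) with $\eta=\xi$, adding one leaf at a time. ∎

**Lemma 3.** *Let $\pi$ be a distribution on a finite set, and let the $E_z$ be independent standard exponential variables. With $\gamma$ denoting Euler's constant,*

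$$\mathbb E\log\max_z\frac{\pi(z)}{E_z}=\gamma,\qquad \mathbb E\log\sum_z\frac{\pi(z)}{E_z}\le\gamma+\log(1+H(\pi)).$$

*Proof.* Let $M$ be the maximum. Then $1/M$ is standard exponential, which gives the first identity.

Fix $z$ with $w=\pi(z)\in(0,1)$. The variables $T=E_z/w$ and $T'=\min_{z'\ne z}E_{z'}/\pi(z')$ are independent and exponential, with rates $w$ and $1-w$. Thus

$$\mathbb E\frac{w/E_z}{M}=\mathbb E\min\Big(1,\frac{T'}{T}\Big)=\int_0^1\frac{w\,dy}{w+(1-w)y}=\frac{w}{1-w}\log\frac1w\le w+w\log\frac1w .$$

The last step uses $\log(1/w)\le(1-w)/w$. The resulting bound also holds for $w\in\{0,1\}$. Sum over $z$ and apply Jensen's inequality. ∎

## 5 Results

### 5.1 Perturbing the generative model

For a map $e\colon\mathsf X_V\to\mathsf X_L$, let $K_e$ be the corresponding deterministic kernel.

**Theorem 1.** *Let $P\in\mathcal P^G$ and let $p$ be any distribution on $\mathsf X_V$. There exist $\tilde P\in\mathcal P^G$, on the same state spaces, and a map $e$ such that*

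$$D(pK_e\,\|\,\tilde P)\le D(p\,\|\,P_V)+\sum_{s\in L}\log\big(1+\log|\mathsf X_s|\big).$$

*In particular, if every leaf is a parent in $G'$ of every latent node, then $\Gamma_q(G,G')\le|L|\log(1+\log q)$.*

*Proof.* We may assume $D(p\|P_V)<\infty$. Let $k^s$ be the kernels of $P$. Draw independent standard exponential variables $E_{s,z}$ for $s\in L$ and $z\in\mathsf X_s$. Define $\tilde P$ by keeping the kernels of the leaves and replacing the others by

$$\tilde k^s(z\mid u)=\frac{k^s(z\mid u)}{E_{s,z}\,Z_s(u)},\qquad Z_s(u)=\sum_z\frac{k^s(z\mid u)}{E_{s,z}} .$$

Fix $x$ with $p(x)>0$, and go through $L$ in a topological ordering of $G$. Let $\pi_s$ be the conditional law of $X_s$ under $P$, given $X_V=x$ and the values $e_t(x)$ already chosen. Let $e_s(x)$ maximise $\pi_s(z)/E_{s,z}$, and let $M_s$ be the maximum. Since $P(x,e(x))=P_V(x)\prod_s\pi_s(e_s(x))$, we have

$$\tilde P(x,e(x))=P_V(x)\prod_{s\in L}\frac{M_s}{Z_s\big(e_{\operatorname{pa}_G(s)}(x)\big)} .$$

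Both $\pi_s$ and the argument of $Z_s$ depend only on the exponential variables of earlier nodes. Conditioning on these, Lemma 3 gives $\mathbb E\log(Z_s/M_s)\le\log(1+\log|\mathsf X_s|)$. Averaging over $x\sim p$ shows that the claimed inequality holds in expectation. It therefore holds for some choice of the $E_{s,z}$. ∎

**Remark 1.** The perturbation only adds $-\log E_{s,z}$ to the logit of state $z$. The inequality therefore also holds within any class of softmax kernels with free output biases.

### 5.2 Conditions in terms of d-separation

The following sufficient condition holds for all DAGs.

**Theorem 2.** *If $G'$ is a weak inversion of $G$, then $\Gamma_q(G,G')=O(\log\log q)$.*

*Proof.* Condition (3) passes to each connected component of $G$, and $p$ is a product over the components. So we may assume that $G$ is connected.

We first show that a latent node $s$ without latent parents in $G'$ has all leaves as parents. Suppose instead that $W=\operatorname{pa}_{G'}(s)\subsetneq V$. Follow a trail in $G$ from $s$ to $V\setminus W$ up to its first node $u$ with $V_u\not\subset W$. Continue from $u$ along a directed path to a leaf outside $W$. This path avoids the earlier nodes, so we obtain a trail. Every collider on it precedes $u$, and so lies in $W$ or has a descendant there. All other interior nodes are latent. The trail is thus not blocked by $W$, contradicting (3).

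Let $p\in\mathcal M_q^G$ and $\delta=|L|\log(1+\log q)$. Theorem 1 gives $Q=pK_e$ with $D(Q\|\tilde P)\le\delta$. Under $Q$, each $X_s$ is a function of $X_V$. By (3) and Lemma 2(a),

$$H(X_s\mid X_{\operatorname{pa}_{G'}(s)})=I(X_s;X_V\mid X_{\operatorname{pa}_{G'}(s)})\le\delta .$$

List the states of $s$ by decreasing conditional $Q$-probability given the values of these parents. Let $r_s(x)$ be the position of $e_s(x)$ in the list. It is at most the reciprocal of that probability, so $\mathbb E\log r_s\le\delta$. The numbers $1/(j(j+1))$, $j\ge1$, sum to one, so the vector $r=(r_s)_{s\in L}$ satisfies

$$H(r)\le\sum_s\mathbb E\log\big(r_s(r_s+1)\big)\le|L|(2\delta+\log2).$$

Give every latent node a second coordinate. In the generative model, draw these coordinates from the law of $r$, independently of each other and of everything else. In the encoder, assign $(e_s(x),r(x))$ to node $s$. This increases the divergence by $|L|H(r)=O(\log\log q)$.

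The new encoder factorises over $G'$. A node without latent parents sees all of $x$. A node with a latent parent reads $r$ from it, and recovers $e_s(x)$ from $r_s$ and the values of its parents. ∎

Call a two-layer network *irredundant* if:

- every latent node has at least two children;
- no latent node has its child set contained in that of another latent node;
- no leaf has its parent set contained in that of another leaf.

A convolutional layer on a large torus is an example. In an irredundant network, $S=L$ and $S(v)=\operatorname{pa}_G(v)$.

**Theorem 3.** *Let $G$ be an irredundant two-layer network and let $G'$ be any recognition network.*

*(a) If $G'$ is not a weak inversion, then $\Gamma_q(G,G')=\Theta(\log q)$.*

*(b) If every leaf has exactly two parents, and $G'$ is a weak but not an exact inversion, then $\Gamma_q(G,G')=\Theta(\log\log q)$.*

The theorem rests on two propositions about a family of test distributions, which we use again in Section 5.3. We construct the family, prove the propositions, and then deduce the theorem.

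#### Construction of the test distributions

A *chain* of length $k\ge0$ consists of non-empty sets of leaves $U_0=\{a\},U_1,\dots,U_{k+1}$ and distinct sources $i_0,\dots,i_k$, such that $a\notin U_1\cup\dots\cup U_k$ and

$$i_j\in S(U_j)\cap S(U_{j+1}),\qquad S(U_{j+1})\not\subset S(U_j)\qquad(0\le j\le k).$$

Put $A_j=\operatorname{ca}(U_j\cup U_{j+1})$. This is an ancestral subset of $L$.

Fix a chain, a source $i_*\in S(a)$, integers $m,d\ge1$ and a finite field $\mathbb F$. Put $f=\log|\mathbb F|$. The sources draw the following variables, independently and uniformly:

- each source $i$ draws a point $t_i\in\mathbb F$;
- each $i_j$ draws an $m$-tuple $\lambda_j$ of polynomials over $\mathbb F$ of degree less than $d$;
- $i_*$ draws a level $\ell\in\{1,\dots,m\}$.

Let $\Lambda_j$ be the tuple of the first $\ell$ entries of $\lambda_j$. Let $\sigma_j=\lambda_j-\lambda_{j-1}$ and $\sigma=(\sigma_1,\dots,\sigma_k)$. The value $X_v$ of a leaf consists of:

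1. the points $t_i$ with $i\in S(v)$, and the values at these points of all $\lambda_j$ with $i_j\in S(v)$;
2. $\ell$, if $i_*\in S(v)$;
3. $\sigma_j$, for each $1\le j\le k$ with $v\in U_j$;
4. $\Lambda_0$, if $v=a$.

By Lemma 1, the resulting distribution $p$ lies in $\mathcal M^G_q$ with $\log q=O(mdf)$. The variables $\ell$, $\sigma$ and $\Lambda_j$ are functions of $X_V$. Over all leaves together, item 1 involves at most $2|S|^2m$ field elements. In particular,

$$H(X_V\mid\sigma,\Lambda_0)\le2|S|^2mf.\tag{4}$$

Now let $Q=pK$ and $P\in\mathcal P^G$ satisfy $D(Q\|P)\le\delta$, with arbitrary finite latent state spaces. All entropies below are taken under $Q$. The next lemma shows that the evaluations in item 1 force the latent nodes to store the polynomials. Its bound does not depend on $\mathbb F$.

**Lemma 4.** *Let $U,U'$ be non-empty sets of leaves with $i_j\in S(U')$ and $S(U')\not\subset S(U)$. Then*

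$$H(\Lambda_j\mid X_{\operatorname{ca}(U\cup U')})\le md^3\Big(H(\Lambda_j\mid X_{\operatorname{ca}(U)})+|V|\delta+\log(2m)\Big).$$

*Proof.* Write $\Lambda=\Lambda_j$ and $Y=X_{\operatorname{ca}(U\cup U')}$, and put
$$\alpha=H(\Lambda\mid X_{\operatorname{ca}(U)})+|V|\delta+\log m.$$
Choose $i\in S(U')\setminus S(U)$ and let $\eta=(t_i,\Lambda(t_i))$.

Every leaf in $U'$ contains $(t_i,\lambda_j(t_i))$, which together with $\ell$ determines $\eta$. Lemma 2(b) and (c) give $I(\Lambda;\eta\mid Y)\le\alpha$. Every leaf in $V_i$ contains $t_i$, and $\operatorname{ca}(V_i)$ is disjoint from $\operatorname{ca}(U)$ by (1). The same two statements give $I(\Lambda,Y;t_i)\le\alpha$.

Let $\eta_1,\dots,\eta_d$ be conditionally independent copies of $\eta$ given $(\Lambda,Y)$, with first coordinates $\tau_1,\dots,\tau_d$. Subadditivity of entropy gives

$$I(\Lambda;\eta_1,\dots,\eta_d\mid Y)\le d\alpha .$$

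Any two of the $\tau$'s are uniform and have mutual information at most $\alpha$. If they were independent, they would agree with probability $e^{-f}$. Data processing for this event shows that they agree with probability at most $(\alpha+\log2)/f$.

When all the $\tau$'s are distinct, the $\eta$'s determine $\Lambda$ by interpolation. Otherwise they still determine its length, leaving at most $e^{mdf}$ possibilities. Hence

$$H(\Lambda\mid Y)\le d\alpha+\binom d2\frac{\alpha+\log2}{f}\,mdf\le md^3(\alpha+\log2).\qquad∎$$

Call a quantity *small* if it is at most $(2md)^C(\delta+1)$, for a constant $C$ that depends only on $G$. We apply Lemma 4 only a number of times bounded in terms of $G$, so smallness is preserved. We obtain

$$H(\Lambda_j\mid X_{\operatorname{ca}(U_j)})\ \text{ and }\ H(\Lambda_j\mid X_{A_j})\ \text{ are small for }0\le j\le k.\tag{5}$$

Indeed, the first quantity vanishes for $j=0$, and Lemma 4 leads from the first quantity to the second. For $j<k$ we have $A_j\subset\operatorname{ca}(U_{j+1})$, and $\Lambda_{j+1}$ is a function of $\Lambda_j$ and $\sigma_{j+1}$. Lemma 2(c), applied to $\sigma_{j+1}$, then shows that the first quantity is small for $j+1$.

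#### Two lower bounds

**Proposition 1.** *Take $m=1$ and $d=2|S|^2+1$, so that $\Lambda_j=\lambda_j$, and put $\lambda=(\lambda_0,\dots,\lambda_k)$. For every $F\subset L$,*

$$f\le H(\lambda_k\mid X_{V\setminus\{a\}},X_F)+I(\lambda;X_F).$$

*If the right side is small for all $P\in\mathcal P^G$ and $K\in\mathcal K^{G'}$, then $\Gamma_q(G,G')=\Theta(\log q)$.*

*Proof.* We have $H(\lambda)=(k+1)df$ and $H(X_{V\setminus\{a\}})\le kdf+2|S|^2f$. Therefore

$$H(\lambda\mid X_{V\setminus\{a\}},X_F)\ge H(\lambda\mid X_F)-H(X_{V\setminus\{a\}})\ge f-I(\lambda;X_F).$$

The leaves other than $a$ determine $\sigma$, so $\lambda$ may be replaced by $\lambda_k$ on the left.

Since $m$ and $d$ are constants, small means $O(\delta+1)$. The hypothesis thus gives $f=O(\delta+1)$. For each large $q$, we can choose $|\mathbb F|$ to be a power of two with $p\in\mathcal M_q^G$ and $f=\Omega(\log q)$. ∎

For the second bound we let the level vary. If the two ends of the chain are independent given the observations, the nodes along the chain must predict how many polynomials $a$ will reveal. This has a cost of order $\log m$.

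**Proposition 2.** *Consider a chain with $k\ge1$ and put $B=\bigcup_{j=1}^k\operatorname{ca}(U_j)$. Suppose that some $i_*\in S(a)$ lies outside $B$. Suppose also that $F\subset L$ is ancestral and disjoint from $B$, and that for every $K\in\mathcal K^{G'}$ the variables $X_{A_0}$ and $X_{A_k}$ are independent given $(X_V,X_F)$. Then $\Gamma_q(G,G')=\Omega(\log\log q)$.*

*Proof.* Take $m$ large and $d=m^2$. We show that $\delta=\Omega(\log m)$, so we may assume $\delta\le\log m$. All small quantities below are then at most $m^{C}$, for a constant $C$ that does not depend on $\mathbb F$. Choose $\mathbb F$ with $m^C\le f\le2m^C$, and put $n=df$. Small quantities and the bound (4) are now $O(n/m)$.

Write $Y=X_{A_0}$, $Y'=X_{A_k}$ and $\Lambda=\Lambda_0$. Note that $A_0,A_k\subset B$. Given $\sigma$, the variables $\Lambda_0$ and $\Lambda_k$ determine each other. By (5), the entropies $H(\Lambda\mid Y,\sigma)$, $H(\Lambda\mid Y',\sigma)$ and $H(\Lambda\mid Y,Y',\sigma)$ are small. The chain rule and the assumed independence give

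$$I(Y;Y'\mid\sigma,\Lambda)\le I(Y,\sigma,\Lambda;X_F)+H(X_V\mid\sigma,\Lambda)=O(n/m).$$

Here the first term on the right is at most $H(\sigma,\Lambda\mid X_B)+\delta$ by Lemma 2(b), which is small by (5) and Lemma 2(c).

We pass from entropies to the random variables

$$h(\xi\mid\eta)=-\log Q(\xi\mid\eta),\qquad \imath(Y;Y'\mid\eta)=h(Y\mid\eta)+h(Y'\mid\eta)-h(Y,Y'\mid\eta).$$

The first is non-negative. The second satisfies $\mathbb E e^{-\imath}\le1$, so its negative part has mean at most $1$, and $\mathbb E|\imath(Y;Y'\mid\eta)|\le I(Y;Y'\mid\eta)+2$. Bayes' rule gives the identity

$$\begin{aligned}\imath(Y;Y'\mid\sigma)={}&h(\Lambda\mid\sigma)+\imath(Y;Y'\mid\sigma,\Lambda)\\&-h(\Lambda\mid Y,\sigma)-h(\Lambda\mid Y',\sigma)+h(\Lambda\mid Y,Y',\sigma).\end{aligned}$$

In the construction of $p$, the pair $(\ell,\lambda_0)$ is independent of $\sigma$. Hence $h(\Lambda\mid\sigma)=\log m+\ell n$. The other four terms have mean absolute value $O(n/m)$, so

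$$\mathbb E\big|\imath(Y;Y'\mid\sigma)/n-\ell\big|=O(1/m).$$

By Markov's inequality, rounding $\imath(Y;Y'\mid\sigma)/n$ recovers $\ell$ with probability $1-O(1/m)$. This estimate is a function of $(X_B,\sigma)$. Fano's inequality gives

$$I(\ell;X_B,\sigma)\ge\log m-O(1).$$

On the other hand, $\operatorname{ca}(V_{i_*})$ is disjoint from $B$ by (1). Lemma 2(b) and (c) give

$$I(\ell;X_B,\sigma)\le H(\ell\mid X_{\operatorname{ca}(V_{i_*})})+H(\sigma\mid X_B)+\delta\le(k+1)|V|\delta .$$

Thus $\delta=\Omega(\log m)$. Since $mdf=m^{O(1)}$, for each large $q$ we can take $m=(\log q)^{\Omega(1)}$. ∎

*Proof of Theorem 3.* (a) Suppose that (3) fails at $s$, and let $F=\operatorname{pa}_{G'}(s)\cap L$. There is a trail

$$a=v_0\leftarrow i_0\to v_1\leftarrow\cdots\to v_k\leftarrow i_k=s$$

with $a\notin\operatorname{pa}_{G'}(s)$ and no $i_j$ in $F$. Let $v_{k+1}\ne v_k$ be a child of $s$. By irredundance, the sets $U_j=\{v_j\}$ form a chain. Use the test distribution of Proposition 1.

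Start from (5) with $U=\{v_j\}$, and use Lemma 4 to add the other children of $i_j$ one at a time. This is allowed because each has a parent outside $S(v_j)$. Since $\operatorname{ca}(V_{i_j})=\{i_j\}$, we find that $H(\lambda_j\mid X_{i_j})$ is small. By Lemma 2(b), so is $I(\lambda;X_F)$.

Under $Q$, the variable $X_s$ is independent of $X_V$ given its parents in $G'$. As $\lambda_k$ is a function of $X_V$,

$$H(\lambda_k\mid X_{V\setminus\{a\}},X_F)\le H(\lambda_k\mid X_{\operatorname{pa}_{G'}(s)})=H(\lambda_k\mid X_{\operatorname{pa}_{G'}(s)},X_s)\le H(\lambda_k\mid X_s).$$

This is small, so Proposition 1 applies.

(b) The upper bound is Theorem 2. Since (2) fails and (3) holds, some $s\in L$ is d-connected, given $\operatorname{pa}_{G'}(s)$, to a latent predecessor $t$. Let $F=\operatorname{pa}_{G'}(s)\cap L$. Then $X_s$ and $X_t$ are independent given $(X_V,X_F)$ for every $K\in\mathcal K^{G'}$.

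Take a shortest trail $s=i_0\to v_1\leftarrow\cdots\to v_k\leftarrow i_k=t$ that avoids $F$. Let $a\ne v_1$ be a child of $s$, and let $i_*$ be its other parent. Irredundance gives $i_*\ne i_1$, and minimality of the trail gives $i_*\ne i_j$ for $j\ge2$. Thus neither $a$ nor $i_*$ lies on the trail.

Let $c\ne v_k$ be a child of $t$. The sets $\{a\},\{v_1\},\dots,\{v_k\},\{c\}$ form a chain with $A_0=\{s\}$ and $A_k=\{t\}$, and $B$ is the set of nodes on the trail. Proposition 2 applies. ∎

### 5.3 Conditions in terms of overlaps

When ancestor sets are nested, a network can be lossless without being an exact inversion. For the top-down network we can say exactly when this happens, for every DAG.

**Theorem 4.** *If $S(C)\ne\emptyset$ for every overlap component $C$, then $G^\downarrow$ is lossless. Otherwise $\Gamma_q(G,G^\downarrow)=\Theta(\log\log q)$.*

The first part iterates a resampling idea that Evans (2016) uses to split latent variables.

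*Proof.* Suppose first that every overlap component has a common source. Order the components $C_1,\dots,C_r$ so that $\max_{v\in C_j}|S(v)|$ is non-decreasing. We claim that

$$S(u)\subset S(v)\ \text{ or }\ S(u)\cap S(v)=\emptyset\qquad\text{if $u$ lies in an earlier component than $v$.}\tag{6}$$

Otherwise $S(v)\subsetneq S(u)$, as $u$ and $v$ do not overlap. If $v'$ overlaps $v$, then $S(v')$ meets $S(u)$, does not contain it, and does not overlap it. Hence $S(v')\subsetneq S(u)$. This propagates through the component of $v$ and contradicts the ordering.

Represent $p$ by $X_v=g_v(W_{S(v)})$ as in Lemma 1. Fix $j$ and let $V'=C_1\cup\dots\cup C_{j-1}$. Take the finest partition of $S$ into blocks such that each $S(u)$, $u\in V'$, lies in one block. For a block $T$, put $O_T=(X_u:u\in V',\ S(u)\subset T)$. The pairs $(W_T,O_T)$ are independent across blocks. Given $X_{V'}$, the $W_T$ are therefore independent, and the law of $W_T$ depends only on $O_T$. By (6), each $S(v)$ with $v\in C_j$ is a union of blocks.

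Let $\omega_j$ be a table that contains, for each block $T$ and each possible value $o$ of $O_T$, an independent sample $\omega_j(T,o)$ of $W_T$ given $O_T=o$. Take $\omega_1,\dots,\omega_r$ independent, and define the leaves anew, one component after another, by

$$X_v=g_v\big(\omega_j(T,O_T):T\subset S(v)\big)\qquad(v\in C_j).$$

Each component has the correct conditional law given the earlier ones, so $X_V\sim p$. Store $\omega_j$ in a source of $S(C_j)$. By induction on $j$, each $X_v$ is a function of the tables stored in $S(v)$. The construction in Lemma 1 now gives $P\in\mathcal P^G$ with $P_V=p$.

For fixed $x$, the event $X_V=x$ is an intersection of $r$ events, the $j$th of which concerns only $\omega_j$. The tables, and hence the sources, remain independent given $X_V$. Every other latent node is a function of its parents in $G$. The posterior of $P$ therefore lies in $\mathcal K^{G^\downarrow}$.

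Now suppose that some overlap component has no common source. The upper bound is Theorem 1. For the lower bound, choose a minimal set $C$ of leaves that is connected in the overlap graph and has $S(C)=\emptyset$. Then $|C|\ge3$. Let $a,c$ be two end vertices of a spanning tree of $C$, and put $U=C\setminus\{a,c\}$.

The sets $U\cup\{a\}$ and $U\cup\{c\}$ are connected. By minimality they have common sources $i_0$ and $i_1$, respectively. Since $S(C)=\emptyset$, we have $i_1\notin S(a)$. Both $a$ and $c$ overlap a member of $U$, so neither $S(a)$ nor $S(c)$ is contained in $S(U)$. Thus $\{a\},U,\{c\}$ is a chain, and some $i_*\in S(a)$ lies outside $B=\operatorname{ca}(U)$.

By (1), the ancestral sets $A_0$ and $A_1$ are disjoint. Every kernel in $\mathcal K^{G^\downarrow}$ therefore makes $X_{A_0}$ and $X_{A_1}$ independent given $X_V$. Proposition 2 applies with $F=\emptyset$. ∎

We turn to the reversed network. Van Oostrum et al. show that $\mathcal P^{G^*}\supset\mathcal P^G$ exactly when all parent sets and child sets of $G$ are complete. The following is a counterpart for Goal B. Call a leaf $v$ *shared* if $|S(v)|\ge2$.

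**Theorem 5.** *(a) For any DAG $G$ in which two leaves overlap, $\Gamma_q(G,G^*)=\Theta(\log q)$.*

*(b) Let $G$ be two-layer. If no two shared leaves have a common source, then $G^*$ is lossless. Otherwise $\Gamma_q(G,G^*)=\Theta(\log q)$.*

*Proof.* (a) Among the pairs of non-empty sets $U_1,U_2\subset V$ for which $S(U_1)$ and $S(U_2)$ overlap, choose one with $J=S(U_1\cup U_2)$ minimal. Pick $i_1\in J$, $i_0\in S(U_1)\setminus J$ and $a\in V_{i_0}\setminus V_{i_1}$. If $S(a)$ met $J$, these two sets would overlap with a smaller intersection. So they are disjoint.

The sets $\{a\},U_1,U_2$ form a chain, and by (1) no node of $A_1$ is an ancestor of $a$. Under $G^*$, the variable $X_{A_1}$ is therefore independent of $X_a$ given the other leaves. For the test distribution of Proposition 1, this gives $H(\lambda_1\mid X_{V\setminus\{a\}})\le H(\lambda_1\mid X_{A_1})$, which is small by (5). Apply Proposition 1 with $F=\emptyset$.

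(b) Suppose that no two shared leaves have a common source, and represent $p$ as in Lemma 1. Put $O_i=(X_u:S(u)=\{i\})$. The pairs $(W_i,O_i)$ are independent. Given all the $O_i$, the shared leaves are thus independent, and the law of $X_v$ depends only on $O_{S(v)}$. We can therefore generate $p$ with $X_i=O_i$ for $i\in S$ and all other latent nodes constant. Every latent node is then a function of its children, so $G^*$ is lossless.

Now let $v\ne w$ be shared leaves with a common source. By (a), we may assume that no two leaves overlap. Then $v$ and $w$ have two common sources $i_1,i_2$. The sets $S(u)$, $u\in V_{i_j}$, are nested and have intersection $\{i_j\}$. So there are leaves $u_1,u_2$ with $S(u_j)=\{i_j\}$.

Let $i_j$ draw a uniform bit $\theta_j$ and a uniform $\xi_j\in\mathbb F$, and let $i_1$ also draw a uniform $\eta\in\mathbb F$, all independently. Put $\theta=\theta_1+\theta_2\bmod2$ and

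$$X_{u_j}=(\theta_j,\xi_j),\qquad X_v=X_w=Y=\begin{cases}\eta&\text{if }\theta=0,\\ \xi_1+\xi_2&\text{if }\theta=1.\end{cases}$$

All other leaves are constant. Let $Q=pK$ with $K\in\mathcal K^{G^*}$, and suppose $D(Q\|P)\le\delta$.

Let $Z_1$ collect the variables in $\operatorname{an}(u_1)$, and let $Z_2$ collect $X_{u_2}$ and all remaining latent variables. The two underlying sets of nodes are ancestral and disjoint. Lemma 2 gives $I(Z_1;Z_2)\le\delta$ and $H(Y\mid Z_1,Z_2)\le\delta$.

The kernel $K$ draws $Z_1$ and $Z_2$ independently, with $Z_j$ depending only on $(X_{u_j},Y)$. That pair is independent of $\theta$. Hence $\rho_j=I(Z_j;Y)$ is unchanged by conditioning on either value of $\theta$.

Given $\theta=0$, we have $H(Y\mid Z_1,Z_2)\le2\delta$ and $I(Z_1;Z_2\mid Y)\le I(X_{u_1};X_{u_2}\mid Y)=\log2$. Thus

$$f-2\delta\le I(Y;Z_1,Z_2\mid\theta=0)\le\rho_1+\rho_2+\log2 .$$

Given $\theta=1$, we have $H(Y\mid Z_1)=H(\xi_2\mid Z_1)$, since $Z_1$ contains $\xi_1$. Thus

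$$\rho_1=I(Z_1;\xi_2\mid\theta=1)\le2I(Z_1;Z_2\mid\theta)\le2(\delta+\log2),$$

and likewise for $\rho_2$. Together these give $f\le6\delta+5\log2$, while $p\in\mathcal M_q^G$ with $\log q=O(f)$. ∎

**Remark 2.** If $G$ has a single root, then $G^*$ is lossless at any depth: let each latent node $s$ store $X_{V_s}$. In a binary tree of depth two, $G^*$ is not a weak inversion. So Theorem 3(a) does not extend to all DAGs.

## Conclusion

Once the generative distribution may adapt, the d-separation condition for exact inversion splits into two parts of very different weight. Separating each latent node from the observations brings the loss down to $O(\log\log q)$ on every DAG. Separating it also from the earlier latent nodes removes the remainder. For irredundant two-layer networks with two parents per leaf, both conditions are necessary for their respective conclusions. For the top-down network on any DAG, the overlap components decide whether there is a remainder at all. These results concern the best attainable ELBO, and do not show that a training algorithm attains it.

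### Further study directions

We have not classified all pairs $G,G'$. In particular, we do not know whether Theorem 3(b) holds when leaves have more than two parents. The loss of $G^*$ is also open for deep networks with several roots and no overlaps.

Our lower bounds are sharp in $q$ for a fixed graph. It remains to determine whether the factor $|L|$ in Theorem 1 is necessary for large networks.

## References

A. Chernov, An. Muchnik, A. Romashchenko, A. Shen and N. Vereshchagin. Upper semi-lattice of binary strings with the relation "x is simple conditional to y". *Theoretical Computer Science*, 271, 2002.

C. Cremer, X. Li and D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018. arXiv:1801.03558.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

P. Dayan, G. E. Hinton, R. M. Neal and R. S. Zemel. The Helmholtz machine. *Neural Computation*, 7, 1995.

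R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016. arXiv:1408.1809.

D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15, 1965.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012. arXiv:1206.6410.

D. P. Kingma and M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018. arXiv:1701.02827.

J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

J. van Oostrum, P. van Hintum and N. Ay. Inversion of Bayesian networks. arXiv:2212.10649, 2022.

M.-O. Renou and S. Beigi. Nonlocality for generic networks. *Physical Review Letters*, 128, 2022.

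A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022. arXiv:2102.09310.

C. K. Sønderby, T. Raiko, L. Maaløe, S. K. Sønderby and O. Winther. Ladder variational autoencoders. *NeurIPS*, 2016.

S. Webb, A. Goliński, R. Zinkov, N. Siddharth, T. Rainforth, Y. W. Teh and F. Wood. Faithful inversion of generative models for effective amortized inference. *NeurIPS*, 2018.

Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44, 1998.
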